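\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\fR}{\mathfrak R}
\newcommand{\ctO}{\widetilde{\mathcal O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\leN}{\lesssim_N}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\alg}{\texttt{\textbf{ProdLSVI}}}

\begin{document}
\title{Minimax-Optimal Cooperative Multi-Agent Reinforcement Learning with Local Function Approximation}
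\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regret bounds for cooperative reinforcement learning with linear function approximation depend on the rank of the joint dynamics, which can be exponential in the number of agents. We study $M$ interacting agents, each of whose next local state is drawn from a kernel that is linear in $d$ features of the global state and joint action. The team reward is arbitrary and the local state spaces may be infinite. Under mild conditions on $d$ and $M$, and after a polynomial burn-in, we show that the minimax regret over $T$ episodes of length $H$ is
\[
\widetilde\Theta\Big(\big(d\,M^{3/4}+\sqrt d\,M\big)\,H^{7/4}\sqrt T\Big).
\]
The dependence on the team is exponentially smaller than the joint rank $d^M$, and polynomially smaller than the total dimension $dM$. The dependence on the horizon exceeds the single-agent optimum $H^{3/2}$, already for two agents. The results are statistical, and the algorithm is not computationally efficient.
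\end{abstract}

\section{Introduction}
In a fleet of robots or a network of traffic signals, each member reacts to the whole system but is subject to its own noise. The joint state and action spaces of such a team grow exponentially with its size. A theory of cooperative multi-agent reinforcement learning (MARL) should say how much experience the team needs as it grows.

\citet{dubey} brought linear function approximation to this problem. For multi-agent MDPs whose \emph{joint} kernel is linear in $D$ features, they proved a regret bound of $\ctO(H^2\sqrt{D^3T})$. The optimal rate for linear MDPs is now known to be $\widetilde\Theta(DH^{3/2}\sqrt T)$ \citep{zhou21,he,voql}. However, the number of agents is hidden in $D$. If each agent has a kernel of rank $d$, the joint kernel can have rank $d^M$, even when the agents do not interact.

The theory of factored MDPs avoids this blow-up, but it requires small finite local spaces or a parametric model of the transitions \citep{osband,tian,ni}. The appeal of linear MDPs is that they require neither. This leads to the question: \textit{What is the minimax regret of a team when only each agent's own dynamics are linear?}

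\textbf{Contributions}. We answer this question up to logarithmic factors, simultaneously in $d$, $M$, $H$ and $T$. Our algorithm \alg{} has regret
\[
\ctO\Big(\big(dM^{3/4}+\sqrt d\,M\big)H^{7/4}\sqrt T+\operatorname{poly}(d,M,H)\Big)
\]
against the best joint policy (Theorem~\ref{thm:upper}). The bound does not depend on the sizes of the state and action spaces. It needs no sparsity of interactions, no structure in the reward and no reachability assumption. We also prove that both leading terms are necessary (Theorem~\ref{thm:lower}).

The rate has two consequences. First, when $d\ge\sqrt M$, regret grows as $M^{3/4}$, which is sublinear in the number of agents. Second, the horizon exponent is $7/4$. Thus the rate $H^{3/2}$, which the law of total variance gives for one agent, is unattainable for a team.

The upper bound rests on two tools. The first is a least-squares estimator whose weights depend on the \emph{next} state. The second splits the first-order estimation error into pieces, so that pieces with large variance have short descriptions. The lower bound uses one agent's memory to change which outcomes of another agent matter.

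\section{Related Work}
\textbf{Cooperative Multi-Agent Reinforcement Learning}. The parallel setting of \citet{dubey}, where agents explore separate copies of an MDP, has been extended to asynchronous \citep{min} and federated \citep{liang} protocols. We continue their second setting, where agents act in one MDP. For Markov games, \citet{cui} and \citet{wang} avoid exponential dependence on $M$ by giving each agent its own function class. Their targets are correlated or coarse correlated equilibria, which can be far from the team optimum.

\textbf{Reinforcement Learning with Function Approximation}. The linear MDP of \citet{jin20} is the case $M=1$ of our model. Optimal algorithms for it \citep{he,voql} weight each sample by a variance that depends on the state and action, and take a union bound over value functions. In our model the value functions have exponential dimension, so this union bound is unavailable.

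\textbf{Factored MDPs}. Tabular factored MDPs are learnable with polynomially many samples \citep{kearns,osband}, and \citet{tian} and \citet{chen} give variance-aware regret bounds. Our expansion of a product of estimators follows the telescoping argument of \citet{tian}. Their second-order terms depend on the local state-space sizes, and they count the number of factors as a logarithmic term. \citet{deng} assume a linear value function. Closest to our model, \citet{ni} study factored low-rank games with unknown features, a finite model class and at most $L$ neighbors per agent. With $A$ actions per agent, they use $\ctO(M^4H^6d^{2(L+1)^2}A^{2(L+1)}/\eps^2)$ samples. We assume known features, but allow all-to-all interaction and use no model class.

\textbf{Techniques}. We borrow policy replay \citep{cui,wang}, determinant-based switching \citep{abbasi}, down-weighting of high-leverage samples \citep{zhou22}, pessimism \citep{jin21}, the reference--advantage decomposition \citep{zhang20}, and experiment design by repeated planning \citep{wagenmaker}. We also use the projections of \citet{hoeffding} and Maurey's sampling argument \citep{pisier}. Our lower bound builds on the hypercube instances of \citet{zhou21}.

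\textbf{Notation}. We write $[n]=\{1,\dots,n\}$ and $\|v\|_A^2=v^\top Av$. The integral of $f$ against a signed measure $P$ is $Pf$, and $\|X\|_p=(\E|X|^p)^{1/p}$. Policies may depend on the history of the episode. For a policy $\pi$ and functions $f=(f_h)_{h\in[H]}$, we write
\[
\pi[f]=\E_\pi\sum_{h=1}^H f_h(s_h,a_h).
\]

\section{\alg{} for Multiagent MDPs}
\subsection{Locally Linear Multiagent MDPs}
The joint state space is a product $\cS=\cS_1\times\dots\times\cS_M$ of measurable spaces, and the joint action space $\cA$ is finite. Each episode starts from a state drawn independently from a fixed unknown distribution. At step $h\in[H]$ the agents observe $s_h$, play a joint action $a_h$, and receive a known team reward $r_h(s_h,a_h)\in[0,1]$.

\begin{definition}[Locally linear multiagent MDP]\label{def:model}
There are known features $\phi_i:\cS\times\cA\to\R^d$ and unknown $\R^d$-valued measures $\mu_{i,h}$ on $\cS_i$ such that each $\langle\phi_i(s,a),\mu_{i,h}\rangle$ is a probability measure and
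\[
P_h(\cdot\mid s,a)=\bigotimes_{i=1}^M\big\langle\phi_i(s,a),\mu_{i,h}\big\rangle .
\]
As usual, $\|\phi_i\|\le1$, and $\|\int f\,d\mu_{i,h}\|\le\sqrt d$ whenever $|f|\le1$.
\end{definition}

Each $\phi_i$ may depend on the states and actions of all agents. Let $\pi^\star$ be a deterministic optimal policy, with value functions $V_h^\star$. If $\pi^t$ is the policy played in episode $t$, the regret is
\[
\fR(T)=\E\sum_{t=1}^T\big(\pi^\star[r]-\pi^t[r]\big).
\]

\begin{remark}[Unknown rewards]
Suppose, as in \citet{dubey}, that the team reward is a convex combination of observed local rewards $r_{i,h}=\langle\phi_i,\vartheta_{i,h}\rangle\in[0,1]$. Take the combination to be fixed and known, and $\vartheta_{i,h}$ unknown with $\|\vartheta_{i,h}\|\le\sqrt d$. Give each agent a twin whose next state is a coin with bias $r_{i,h}$, tossed by the learner. The twin's kernel is linear in $\phi_i$, because $1=\langle\phi_i,\mu_{i,h}(\cS_i)\rangle$. The team reward can then be read from the next state. This changes $d$, $M$ and $H$ by constant factors, so Theorem~\ref{thm:upper} applies.
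\end{remark}

\subsection{Warm Up: Products of Least-Squares Estimates}
\textbf{Conventions}. For the upper bound we divide rewards by $H$, so that values lie in $[0,1]$. For large absolute constants $C_0$ and then $C_1$, let
\[
N=\lceil C_0\,dMH\log T\rceil,\qquad p=N^6,\qquad W=N^{C_1},\qquad\lambda=T^{-4}.
\]
We may assume $T\ge W^{100}$, since otherwise the regret is at most $\operatorname{poly}(d,M,H,\log T)$. We write $\lesssim$ to hide constants and powers of $\log T$, and $\leN$ to hide powers of $N$. The hidden exponents never depend on $C_1$. A factor $1/W$ therefore absorbs any hidden factor. ``With high probability'' means with failure probability $\mathcal O(T^{-6})$.

Replace each $\phi_i(s,a)$ by the nearest point in a $T^{-4}$-net $\Phi_i$ of the range of $\phi_i$, chosen inside that range. The new model still satisfies Definition~\ref{def:model}. Each transition moves by at most $M\sqrt d\,T^{-4}$ in total variation, so by coupling the regret changes by $\mathcal O(1)$. We may thus assume that the \emph{profile} $\phi=(\phi_1,\dots,\phi_M)$ lies in a finite set $\Phi=\prod_i\Phi_i$, with $|\Phi_i|=T^{\mathcal O(d)}$ and $|\Phi|\le e^{N/10}$.

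When $h$ and $\phi$ are clear, we write $P_i=\langle\phi_i,\mu_{i,h}\rangle$, $P_S=\bigotimes_{i\in S}P_i$ and $P=P_{[M]}$. A function of the profile is also viewed as a function of $(s,a)$.

\textbf{Lists}. A \emph{list} is a sequence of at most $T$ policies together with matrices $G_{i,h}$, initially $\lambda I$. To \emph{append} a policy, we run it for one episode and use the observed features to update
\[
G_{i,h}\leftarrow G_{i,h}+\frac{\phi_i\phi_i^\top}{\max\{1,\;p\|\phi_i\|^2_{G_{i,h}^{-1}}\}} .
\]
The \emph{leverage} of a profile is $\ell_h(\phi)=\max_i\|\phi_i\|^2_{G_{i,h}^{-1}}$. A \emph{replay} runs each policy of the list once more and leaves $G$ unchanged. At step $h$, episode $\tau$ of the replay yields features $\phi_i^\tau$ and next local states $\xi_i^\tau$. Let $\Lambda_i=\lambda I+\sum_\tau\phi_i^\tau\phi_i^{\tau\top}$.

\begin{lemma}[Replay]\label{lem:replay}
With high probability, a given replay has $\Lambda_i\succeq G_{i,h}/4$ for all $i$ and $h$. Moreover, the leverages of the appended episodes, each computed just before its update, satisfy $\sum_{k,h}\min\{1,\ell_h(\phi^k)\}\leN1$.
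\end{lemma}

From a replay we form the signed measures
\[
\widehat P_i=\sum_\tau\big(\phi_i^\top\Lambda_i^{-1}\phi_i^\tau\big)\,\delta_{\xi_i^\tau},\qquad
\widehat P_S=\bigotimes_{i\in S}\widehat P_i,\qquad E_i=\widehat P_i-P_i .
\]
The product recombines local outcomes from different episodes.

\begin{lemma}[Product estimates]\label{lem:product}
Condition on the step-$h$ states and actions of a replay with $\Lambda_i\succeq G_{i,h}/4$ for all $i$. Suppose $\|\phi_i\|^2_{G_{i,h}^{-1}}\le\ell$ for $i\in S$, and $\kappa:=40M\sqrt{p\ell}\le1$.
\begin{enumerate}
\item[(a)] For $i\in S$, the total variation norm of $\E E_i$ is at most $\sqrt\ell/T$. If $f$ is a bounded random function independent of $(\xi_i^\tau)_\tau$, then $\|E_if\|_p\le\frac{\kappa}{8M}\sup_x\|f(x)\|_p$.
\item[(b)] For a fixed $F$ with $|F|\le1$,
\[
\|(\widehat P_S-P_S)F\|_p\le\kappa/4,\qquad
\Big\|(\widehat P_S-P_S)F-\sum_{i\in S}E_iP_{S\setminus i}F\Big\|_p\le\kappa^2 .
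\]
\end{enumerate}
\end{lemma}

Markov's inequality gives $\Pr(|X|>3\|X\|_p)\le e^{-p}$. Hence, up to a factor $3$, any $e^{p/2}$ such moment bounds hold together as high-probability bounds.

We call $(B,e)$ a \emph{backup} of $V$ if $|B_h-P_hV_{h+1}|\le e_h$ everywhere. For $V$ with values in $[0,1]$, one fresh replay gives the \emph{plain backup}: $(B,e)=(\widehat PV,\kappa)$ where $\kappa\le1$, and $(0,1)$ elsewhere. It satisfies $e\leN\min\{1,\sqrt\ell\}$. Functions with another range are rescaled first. To back up a single step, we set the other functions to zero.

\subsection{Algorithm Design}
Plain backups are not sharp, for three reasons.

First, they ignore variance. Small variance of $V$ at the queried pair $(s,a)$ does not imply small variance under the data, because the function applied to agent $i$'s outcome changes with the other agents. We therefore run a separate weighted regression for each possible outcome $x\in\cS_i$. Its variance scales with the \emph{standard deviation} at the query, which produces $H^{7/4}$.

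Second, a union bound over profiles costs a factor $dM$. If only a set $S$ of agents has large influence on $V$, we can condition on the outcomes of the others and pay only $d|S|+M$. Repeatedly halving $S$ reduces the effective cost to $\bar k:=d\sqrt M+M$.

Third, each backup needs fresh data. We therefore work in phases. A phase makes one expensive backup of the current value function, for all steps at once. Every other function it backs up has tiny variance and needs little data.

Let $\Gamma^2=\bar k\,dMH^{3/2}$, and let $\iota$ be a sufficiently large power of $\log T$. A phase with accuracy $\eps$ uses
\[
n_0=\lceil\eps^{-2}/W\rceil,\qquad n_1=\lceil\iota\Gamma^2/\eps^2\rceil,\qquad\ell_0=\eps^2W^6,\qquad
\psi_h=\min\{1,\sqrt{\ell_h}\}\,\one\{\ell_h>\ell_0\}.
\]
Algorithm~\ref{alg:main} calls three subroutines, given in Appendix~\ref{app:alg}. \textsc{Cover} builds a list for which good policies have small $\pi[\psi]$. \textsc{Plan} is pessimistic value iteration with plain backups. \textsc{Backup} implements the first two ideas above.

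\begin{algorithm}[t]
\caption{\alg{} (stopped after $T$ episodes)}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\cL_0\leftarrow\textsc{Cover}(W^{82},0,0)$, using plain backups.
\STATE $Q\leftarrow\textsc{Plan}(r)$ and $\eps\leftarrow W^{-40}$.
\WHILE{$\eps\ge\Gamma/\sqrt T$}
\STATE $V_h(s)\leftarrow\max_aQ_h(s,a)$ and $\Delta_h(s,a)\leftarrow V_h(s)-Q_h(s,a)$; $V_{H+1},V'_{H+1}\leftarrow0$.
\STATE $\cL\leftarrow\textsc{Cover}(n_0,\ell_0,\Delta/W)$, using \textsc{Backup} with budget $n_0$.
\STATE $(B,e)\leftarrow\textsc{Backup}(V,\cL,n_1)$.
\FOR{$h=H,\dots,1$}
\STATE $(B'_h,e'_h)\leftarrow\textsc{Backup}(V'_{h+1}-V_{h+1},\cL,n_0)$.
\STATE $Q'_h\leftarrow\max\{0,\;r_h+B_h-e_h+B'_h-e'_h\}$ and $V'_h\leftarrow\max_aQ'_h$.
\ENDFOR
\STATE $Q\leftarrow Q'$ and $\eps\leftarrow\eps/2$.
\ENDWHILE
\STATE Play the greedy policy of $Q$.
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}
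The main step is the guarantee for \textsc{Backup}. It controls the error along every policy, while collecting almost all new data with policies of small gap $\pi[\Delta]$.

\begin{proposition}[Sharp backups]\label{prop:backup}
Let $T^{-1/2}\le\eps\le W^{-40}$, and let $\Delta\ge0$ satisfy $\min_a\Delta_h(s,a)=0$. Fix a list $\cL$ and functions $V_h$ with values in $[0,1]$, and put $\sigma_h^2(s,a)=\Var_{P_h(\cdot|s,a)}(V_{h+1})$. Outside the failure events of its steps, $\textsc{Backup}(V,\cL,n)$ returns a backup of $V$ such that, for every policy $\pi$,
\begin{align}
\pi[e]&\leN\pi[\psi]+W^{-2}\big(\eps+\pi[\Delta]+\pi[\sigma^2]\big)&&\text{if }n=n_0,\label{eq:coarse}\\
\pi[e]&\le N^{\mathcal O(1)}\pi[\psi]+\tfrac1{50}\big(\eps+\pi[\Delta]+\eps\,\pi[\sigma^2]\big)&&\text{if }n=n_1.\label{eq:fine}
\end{align}
It uses $\leN1$ replays of $\cL$, at most $W^{96}$ auxiliary episodes, and at most $2n$ further episodes whose policies satisfy $\sum\pi[\Delta]\lesssim n\eps$.
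\end{proposition}

\begin{theorem}[Upper bound]\label{thm:upper}
In every locally linear multiagent MDP and for every $T\ge2$, \alg{} has
\[
\fR(T)=\ctO\Big(\big(dM^{3/4}+\sqrt d\,M\big)H^{7/4}\sqrt T\Big)+\operatorname{poly}(d,M,H,\log T).
\]
\end{theorem}

\begin{remark}[Scope]
The algorithm uses only commonly observed states and actions. With known rewards and a shared random seed, each agent can therefore run its own copy. The additive polynomial has large degree, which we have not optimized, and the computation is not efficient. We also assume i.i.d.\ initial states, whereas \citet{dubey} allow arbitrary ones.
\end{remark}

\section{Lower Bounds for Multiagent MDPs}
\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Suppose that $H\ge2$, $d\ge C\log(2MH)$, $d^{\lfloor M/2\rfloor}\ge4\sqrt{MH}$ and $T\ge(dMH)^2$. Then for every algorithm there is a locally linear multiagent MDP with
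\[
\fR(T)\ge c\,\big(dM^{3/4}+\sqrt d\,M\big)H^{7/4}\sqrt T .
\]
\end{theorem}

In the hard instances, some agents remember a random \emph{type}. The type determines which outcome of the other agents is fatal. That outcome is rare under its own type, so small changes in its probability matter. Under other types it is more common, so their episodes say little about these changes. Balancing the two sources of information gives the fractional exponents.

\begin{remark}[Regret optimality]
Under these conditions, Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to logarithmic factors once $T\ge\operatorname{poly}(d,M,H)$. The condition $d^{\lfloor M/2\rfloor}\ge4\sqrt{MH}$ says that half of the team can store the type. It holds if $M\ge2+\log_2H$, and also if $M=2$ and $d\ge6\sqrt H$. Some such condition is needed, since the optimal rate for $M=1$ is $dH^{3/2}\sqrt T$.
\end{remark}

\section{Conclusion}
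We determined the minimax regret of cooperative reinforcement learning with locally linear dynamics. The rate is governed by neither the product nor the sum of the local dimensions, and its horizon exponent differs from the single-agent one. It remains open to find the optimal burn-in, to allow adversarial initial states, and to identify interaction structures for which this rate is attainable in polynomial time.

\appendix
\section{Omitted Algorithms}\label{app:alg}
Every backup below uses fresh episodes, and $V_{H+1}=0$.

\medskip\noindent$\textsc{Cover}(n,\ell_0,\Delta')$. Start from the empty list and repeat the following \emph{epoch} until the list has $n$ policies.
\begin{enumerate}
\item Compute $\psi$ from the current list and the threshold $\ell_0$, and freeze it.
\item For $h=H,\dots,1$, obtain a backup $(B_h,e_h)$ of $V_{h+1}$ from the current list, and set
\[
Q_h=\psi_h-\Delta'_h+\min\{B_h+e_h,\,H-h\},\qquad V_h=\max_aQ_h .
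\]
\item Append the greedy policy of $Q$ repeatedly, until the list is full or some $\det G_{i,h}$ exceeds twice its value at the start of the epoch.
\end{enumerate}

\noindent$\textsc{Plan}(R)$, for a known reward $R$ with values in $[0,1/H]$. For $h=H,\dots,1$, obtain a plain backup of $V_{h+1}$ from $\cL_0$, and set $Q_h=\max\{0,R_h+B_h-e_h\}$ and $V_h=\max_aQ_h$. Return $Q$ and its greedy policy. The maximum may be restricted to given nonempty sets of allowed actions.

\medskip\noindent$\textsc{Backup}(V,\cL,n)$. This routine also uses the current $\eps$ and $\Delta$. It linearizes $P_hV_{h+1}$, chooses a block of policies, and repeats that block to estimate the linear part. These are Steps 1--3 of Appendix~\ref{app:backup}.

\section{Upper Bound Proofs}
The proof invokes fewer than $T^4$ high-probability events. Their failure adds $\mathcal O(1)$ to the regret, so we assume that they all hold. We analyze the algorithm as if all phases were completed, which can only increase the regret.

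\subsection{Proof of Lemma~\ref{lem:replay}}
\begin{proof}
Imagine that the replay is generated alongside the list and kept sealed until it is requested. Fix $i$, $h$ and $u\in\R^d$. Let $X_k$ and $X'_k$ be the values of $\min\{1,(u^\top\phi_i)^2\}$ in the $k$th appended episode and in its sealed copy. Given the past, they are i.i.d. By Lemma~\ref{lem:aux}(c), with probability $1-e^{-x}$ we have
\[
\textstyle\sum_kX'_k\ge\frac13\sum_kX_k-x
\]
at the time of the request. Both sums are $2T$-Lipschitz in $u$. A union bound over a $T^{-2}$-net gives this inequality for all $i,h$ and all $\|u\|^2\le p/\lambda$, with $x=\mathcal O(d\log T)\le p/12$.

Now let $u^\top G_{i,h}u=p$. The matrices only grow, so by Cauchy--Schwarz the $k$th update adds at most $X_k$ to this quadratic form. Hence $\lambda\|u\|^2+\sum_kX_k\ge p$, and
\[
u^\top\Lambda_iu\ge\lambda\|u\|^2+\textstyle\sum_kX'_k\ge p/3-p/12=p/4 .
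\]
For the second claim, each update raises $\log\det G_{i,h}$ by at least $\min\{1,\|\phi_i\|^2_{G_{i,h}^{-1}}\}/(2p)$. The total increase over all $i,h$ is $\lesssim dMH$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:product}}
\begin{proof}
Under the conditioning, the $\xi_i^\tau$ are independent over $(i,\tau)$, with laws $P_i^\tau=\langle\phi_i^\tau,\mu_{i,h}\rangle$. The coefficients $\beta_\tau=\phi_i^\top\Lambda_i^{-1}\phi_i^\tau$ satisfy $\sum_\tau\beta_\tau^2\le\|\phi_i\|^2_{\Lambda_i^{-1}}\le4\ell$. Also $\E E_i=-\lambda\phi_i^\top\Lambda_i^{-1}\mu_{i,h}$, whose norm is at most $2\sqrt{\lambda d\ell}\le\sqrt\ell/T$.

Let $A=\sup_x\|f(x)\|_p$ and write
\[
E_if=\sum_\tau\beta_\tau\big(f(\xi_i^\tau)-P_i^\tau f\big)+(\E E_i)f .
\]
The summands are martingale differences if $f$ is revealed first. Lemma~\ref{lem:aux}(a) and Minkowski's inequality give $\|E_if\|_p\le5\sqrt{p\ell}\,A$, which proves (a).

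For (b), expand $\widehat P_S=\bigotimes_{i\in S}(P_i+E_i)$. By repeated use of (a), a term with $j$ error factors has $L^p$ norm at most $(\kappa/8M)^j$. The terms with $j\ge1$ sum to at most $e^{\kappa/8}-1\le\kappa/4$. Those with $j\ge2$ sum to at most $\kappa^2$.
\end{proof}

\subsection{Covering and Planning}
\begin{lemma}\label{lem:cover}
Run $\textsc{Cover}(n,\ell_0,\Delta')$ with $\ell_0\le1$, $\Delta'\ge0$ and $\min_a\Delta'_h(s,a)=0$. Let $\psi^k,e^k,V^k$ be the functions in force when the $k$th policy $\pi_k$ is appended, and let $\psi$ belong to the final list. Put $x_k=\pi_k[\psi^k+2e^k]$. There are $\lesssim dMH$ epochs, and for all $\pi,k,h$,
\begin{equation}\label{eq:cover}
\pi[\psi]\le\pi[\Delta']+x_k,\qquad\pi_k[\Delta']\le x_k,\qquad\E_{\pi_k}V_h^k(s_h)\le x_k .
\end{equation}
With high probability, $\sum_k\pi_k[\psi^k]\leN\min\{\sqrt n,\ell_0^{-1/2}\}$.
\end{lemma}
\begin{proof}
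The number of epochs follows from Lemma~\ref{lem:aux}(b). By backward induction, $0\le V_h^k\le H-h+1$ and
\[
0\le Q_h^k-\big(\psi_h^k-\Delta'_h+P_hV^k_{h+1}\big)\le2e_h^k .
\]
Summing the left inequality along $\pi$ gives $\pi[\psi^k-\Delta']\le\E V_1^k(s_1)$. Summing the right one along $\pi_k$ from step $h$ gives $\E_{\pi_k}[V_h^k(s_h)+\sum_{h'\ge h}\Delta'_{h'}]\le x_k$. Since $\psi\le\psi^k$, we obtain \eqref{eq:cover}.

Within an epoch the frozen leverage is at most twice the current one, by Lemma~\ref{lem:aux}(b). By Lemma~\ref{lem:replay} and Cauchy--Schwarz, the observed values of $\psi^k$ therefore sum to $\leN\sqrt n$. They also sum to $\leN\ell_0^{-1/2}$, because $\psi\le\min\{1,\ell\}/\sqrt{\ell_0}$. Lemma~\ref{lem:aux}(c) transfers both bounds to the conditional expectations $\pi_k[\psi^k]$.
\end{proof}

For any functions $Q_h$ and reward $R$, put $V_h=\max_aQ_h$, $\Delta=V-Q$ and $b_h=R_h+P_hV_{h+1}-Q_h$. We call $b$ the \emph{slack} of $Q$. Telescoping gives
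\begin{equation}\label{eq:identity}
\pi[R]=\E V_1(s_1)+\pi[b]-\pi[\Delta].
\end{equation}

\begin{lemma}\label{lem:plan}
The output of $\textsc{Plan}(R)$ has $b\ge0$, and $\pi[b]\le W^{-40}$ for every allowed $\pi$. Its greedy policy is $W^{-40}$-optimal among allowed policies.
\end{lemma}
\begin{proof}
While $\cL_0$ is built we have $\ell_0=0$, so plain backups satisfy $e^k\leN\psi^k$. Averaging \eqref{eq:cover} over $k$ gives $\pi[\psi]\leN W^{-41}$ for all $\pi$. In \textsc{Plan} we have $0\le b\le2e\leN\psi$. The last claim follows from \eqref{eq:identity}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:backup}}\label{app:backup}
All objects are defined for each step $h$. We omit $h$ and write $V=V_{h+1}$. A profile is \emph{known} if $\ell(\phi)\le\ell_0$. For known profiles, Lemma~\ref{lem:product} applies with $\ell=\ell_0$ and $\kappa\le W^{-36}$. For a function $f$ on $\cS_i$, let $\|f\|_{(i)}=(P_if^2)^{1/2}$.

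\subsubsection*{Step 1: Linearization}
An \emph{atom} $\alpha$ consists of a set $I_\alpha\subseteq[M]$ and, for each $i\in I_\alpha$, a feature $\phi_i$ and a function $f_{\alpha,i}:\cS_i\to[-2,2]$. It also has an integer \emph{size} $k_\alpha\in[2dM]$ and a \emph{scale} $\rho_\alpha\ge W^{-5}$. Its value is $\val(\alpha)=\sum_{i\in I_\alpha}P_if_{\alpha,i}$.

\begin{lemma}[Atomic decomposition]\label{lem:atoms}
From $N^4+2$ replays one can compute, for every known $\phi$, a number $c(\phi)$ and finitely many atoms whose features agree with $\phi$, with coefficients $\theta_\alpha\ge0$ satisfying $\sum_\alpha\theta_\alpha\le2+\log_2M$. With high probability:
\begin{enumerate}
\item[(i)] $|PV-c(\phi)-\sum_\alpha\theta_\alpha\val(\alpha)|\leN\ell_0$, and $\|f_{\alpha,i}\|_{(i)}\le\rho_\alpha$;
\item[(ii)] over all $\phi$, at most $T^{\mathcal O(k)}$ distinct atoms of size $k$ occur;
\item[(iii)] $\cost(\phi):=\sum_\alpha\theta_\alpha k_\alpha\rho_\alpha\lesssim\min\big\{dM(\sigma+W^{-5}),\;\bar k(\sigma+1/H)\big\}$.
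\end{enumerate}
\end{lemma}
\begin{proof}
Let $q=N^3$. Call two of the replays A and B, and split the rest into $N$ groups of $q$. Let $\cX_i$ be the set of next states of agent $i$ seen in these groups, so $|\cX_i|\le T^2$. We condition on the step-$h$ states and actions of all the replays.

\emph{Projections.} For $i\in S\subseteq[M]$ and values $y$ of the coordinates outside $S$, define
\[
g_{S,y,i}(x)=(P_{S\setminus i}V)(x,y)-(P_SV)(y)\in[-1,1].
\]
These functions of distinct coordinates are orthogonal projections of $V(\cdot,y)$ in $L^2(P_S)$. Hence
\begin{equation}\label{eq:bessel}
\sum_{i\in S}\|g_{S,y,i}\|_{(i)}^2\le\Var_{P_S}V(\cdot,y).
\end{equation}
Let $\hat g_{S,y,i}$ be the same expression with the estimates from replay A, clipped to $[-1,1]$. It depends on $\phi$ only through $(\phi_j)_{j\in S}$. For $S=[M]$ we write $g_i$ and $\hat g_i$.

Lemma~\ref{lem:product}(b) gives $\|\hat g_{S,y,i}(x)-g_{S,y,i}(x)\|_p\le\kappa/2$ for each $x$. By Jensen's inequality, the same moment bound holds for the $L^2(P_i)$ distance. Thus, with high probability,
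\begin{equation}\label{eq:ghat}
\|\hat g_{S,y,i}-g_{S,y,i}\|_{(i)}\le W^{-5}
\end{equation}
for all known $\phi$, all $i\in S$, and all $y\in\prod_{j\notin S}\cX_j$.

\emph{The constant.} Using replay B, set $c(\phi)=\widehat PV-\sum_i\widehat P_i\hat g_i$. Then
\[
c(\phi)+\sum_iP_i\hat g_i-PV=\Big[(\widehat P-P)V-\sum_iE_iP_{[M]\setminus i}V\Big]+\sum_iE_i(g_i-\hat g_i)+PV\sum_iE_i1 .
\]
The first two terms have $L^p$ norm at most $\kappa^2$ by Lemma~\ref{lem:product}. The number $E_i1$ is deterministic, so $|E_i1|\le\sqrt{\ell_0}/T\le\ell_0$. Every candidate below has $\sum_\alpha\theta_\alpha\val(\alpha)=\sum_iP_i\hat g_i$, so the first part of (i) follows.

\emph{Candidates.} A \emph{basic atom} is given by $I\subseteq S\subseteq[M]$, a point $y\in\prod_{j\notin S}\cX_j$ and features $(\phi_j)_{j\in S}$. Its functions are $(\hat g_{S,y,i})_{i\in I}$ and its size is $d|S|+M$. A \emph{chain} for $\phi$ is a collection of at most $1+\log_2M$ basic atoms that agree with $\phi$ and whose sets $I$ partition $[M]$. A chain thus assigns one function to each agent.

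A \emph{candidate} consists of $q$ chains, with coefficient $1/q$ on each atom, and a \emph{residual atom} with coefficient $1$, set $[M]$ and size $dM$. The $i$th function of the residual atom is $\hat g_i$ minus the average of the $q$ functions assigned to $i$. We also allow the trivial candidate, which is the single atom $(\hat g_i)_{i\in[M]}$ with coefficient $1$ and size $dM$.

All candidates together involve at most $e^{p/2}$ functions, none of which depends on replay B. Using replay B, define
\[
\rho_\alpha^2=W^{-10}+\max_{i\in I_\alpha}\max\{0,\widehat P_if_{\alpha,i}^2\}.
\]
By Lemma~\ref{lem:product}, with high probability $0\le\rho_\alpha-\max_i\|f_{\alpha,i}\|_{(i)}\le2W^{-5}$ for all these atoms. For each $\phi$, choose a candidate of least cost. This completes (i).

Claim (ii) holds because there are at most $4^MT^{2M}T^{\mathcal O(d|S|)}$ basic atoms with a given $|S|$, and only one other atom is chosen per profile. The trivial candidate, with \eqref{eq:bessel} and \eqref{eq:ghat}, gives the first bound in (iii). It remains to prove the second.

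\emph{A random chain.} This construction is used only in the analysis. Draw $\xi\sim P$ and start from $S=[M]$. While $S$ is nonempty, let $y$ be the coordinates of $\xi$ outside $S$. Let $I$ consist of the $\lceil|S|/2\rceil$ agents in $S$ with the smallest $\|g_{S,y,i}\|_{(i)}$. Record $(S,I,y)$ and remove $I$ from $S$. There are at most $1+\log_2M$ rounds. In each, \eqref{eq:bessel} gives
\[
(d|S|+M)\max_{i\in I}\|g_{S,y,i}\|_{(i)}\le(d|S|+M)\sqrt{\frac{2\Var_{P_S}V(\cdot,y)}{|S|}}\le\sqrt2\,\bar k\sqrt{\Var_{P_S}V(\cdot,y)} .
\]
Each choice depends only on coordinates already removed. Given these, the remaining coordinates have law $P_S$. This has two consequences. First, the last square root has expectation at most $\sigma$, by the law of total variance. Second, the round in which $i$ is selected is a stopping time, so the function $g_{S,y,i}$ assigned to $i$ has pointwise mean $g_i$.

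Take $q$ independent draws. Define their \emph{ideal cost} as the cost of the resulting candidate, with $g$ in place of $\hat g$ and true norms in place of scales. Each residual function has expected squared norm at most $1/q$. The expected ideal cost is therefore at most
\[
\sqrt2(1+\log_2M)\,\bar k\sigma+dM\sqrt{M/q}\lesssim\bar k\sigma+1/H .
\]
Call a $q$-tuple of points \emph{good} if its ideal cost is at most four times the left side. A tuple of exact draws is good with probability at least $3/4$. If a good tuple has all its points in $\prod_j\cX_j$, it defines a candidate. By \eqref{eq:ghat}, the cost of that candidate exceeds the ideal cost by $\lesssim dMW^{-5}$, which proves (iii).

\emph{The data contain a good tuple.} Fix one replay and an agent $j$, with $\beta_\tau$ and $P_j^\tau$ as in the proof of Lemma~\ref{lem:product}. Let $\nu=\sum_\tau|\beta_\tau|P_j^\tau$, let $P'=P_j\wedge\nu$, and let $\gamma=dP'/d\nu\in[0,1]$. By Lemma~\ref{lem:product}(a), $P'$ is within $\sqrt{\ell_0}/T$ of $P_j$. The nonnegative random measure
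\[
\sum_\tau|\beta_\tau|\,\gamma(\xi_j^\tau)\,\delta_{\xi_j^\tau}
\]
has mean $P'$, and its total mass $Z$ has variance at most $4\ell_0$. Normalize it and draw a point, taking any observed point if $Z=0$. Normalizing changes the measure by $|Z-1|$ in norm, so the law of this point is within $3\sqrt{\ell_0}$ of $P_j$.

These draws are independent over agents and replays. One group therefore yields a good tuple with probability at least $3/4-3qM\sqrt{\ell_0}\ge1/2$. All $N$ groups fail with probability at most $2^{-N}$. A union bound over steps and profiles finishes the proof.
\end{proof}

\subsubsection*{Step 2: Weights and design}
For a known profile, define
\[
w_i(\phi,x)=1+\sum_{\alpha:\,i\in I_\alpha}\theta_\alpha\frac{|f_{\alpha,i}(x)|}{\rho_\alpha},
\]
and let $w_i=1$ for other profiles. Lemma~\ref{lem:atoms} and Minkowski's inequality give
\begin{equation}\label{eq:w}
1\le w_i\le W^6,\qquad P_i\,w_i(\phi,\cdot)^2\lesssim1,\qquad\sum_{\alpha:\,i\in I_\alpha}\theta_\alpha\frac{f_{\alpha,i}^2}{\rho_\alpha}\le2w_i(\phi,\cdot).
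\end{equation}

Let $m=W^{12}$. A \emph{block} runs policies $\pi_1,\dots,\pi_m$ once each, and yields profiles $\phi^\tau$ and next states $\xi^\tau$. For $\tau<t\le m$, define
\[
\Lambda_{i,t}(x)=\lambda I+\sum_{\tau'<t}w_i(\phi^{\tau'},x)\,\phi_i^{\tau'}\phi_i^{\tau'\top},\qquad
\beta_{i,t,\tau}(\phi_i,x)=w_i(\phi^\tau,x)\,\phi_i^\top\Lambda_{i,t}(x)^{-1}\phi_i^\tau .
\]
Let $\Lambda_{i,t}\preceq\Lambda_{i,t}(x)$ be the same matrix with unit weights. We say that time $t$ \emph{covers} $\phi_i$, and write $\chi_{i,t}(\phi_i)=1$, if $\|\phi_i\|^2_{\Lambda_{i,t}^{-1}}\le W^{-6}$. Otherwise $\chi_{i,t}(\phi_i)=0$. For a covered feature, Cauchy--Schwarz gives $|\beta_{i,t,\tau}|\le1$. Define
\begin{align*}
U_t(\phi)&=\sum_i\chi_{i,t}(\phi_i)\sum_{\tau<t}\beta_{i,t,\tau}(\phi_i,\xi_i^\tau)^2\,w_i(\phi,\xi_i^\tau),\\
R_t(\phi)&=\frac{m}{dMH}\,\E U_t(\phi)+W^5\Pr\big(\chi_{i,t}(\phi_i)=0\text{ for some }i\big).
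\end{align*}
The expectation is over a fresh block. Thus $R_t$ depends only on $\pi_1,\dots,\pi_{t-1}$, and it is the mean of an observable quantity in $[0,2W^{30}]$.

\begin{lemma}[Variance potential]\label{lem:potential}
For any fixed policies $\pi_1,\dots,\pi_m$, we have $\frac1m\sum_t\pi_t[R_t]\lesssim1$.
\end{lemma}
\begin{proof}
Episode $t$ of a block is independent of the earlier episodes. It therefore suffices to evaluate each term at $\phi=\phi^t$ within one block. Fix $i$ and $h$.

Each $t$ with $\chi_{i,t}(\phi_i^t)=0$ raises $\log\det\Lambda_{i,t}$ by at least $W^{-6}/2$, so there are $\lesssim dW^6$ such times. The second term of $R_t$ thus contributes $\lesssim dMH\,W^{11}/m\le1$ in total.

If $\chi_{i,t}(\phi_i^t)=1$, then $w_i(\phi^t,x)\|\phi_i^t\|^2_{\Lambda_{i,t}(x)^{-1}}\le1$ for every $x$. The Sherman--Morrison formula gives
\[
w_i(\phi^t,x)\,\Lambda_{i,t}(x)^{-1}\phi_i^t\phi_i^{t\top}\Lambda_{i,t}(x)^{-1}\preceq2\big(\Lambda_{i,t}(x)^{-1}-\Lambda_{i,t+1}(x)^{-1}\big).
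\]
The right side is positive semidefinite for all $t$, and it telescopes. Hence, for every $\tau$ and $x$,
\[
\sum_{t>\tau}\chi_{i,t}(\phi_i^t)\,\beta_{i,t,\tau}(\phi_i^t,x)^2\,w_i(\phi^t,x)\le2\,w_i(\phi^\tau,x)^2\,\|\phi_i^\tau\|^2_{\Lambda_{i,\tau+1}^{-1}} .
\]
Set $x=\xi_i^\tau$ and take expectations given the step-$h$ profiles. By \eqref{eq:w}, the squared weight has mean $\lesssim1$. By Lemma~\ref{lem:aux}(b), the last factor sums over $\tau$ to $\lesssim d$. Summing over $i$ and $h$ gives $\sum_{h,t}\E U_t(\phi^t)\lesssim dMH$.
\end{proof}

We now choose the block. Call an action \emph{allowed} if $\Delta_h(s,a)\le W^6\eps$. For $t=1,\dots,m$:
\begin{enumerate}
\item Run $\pi_1,\dots,\pi_{t-1}$ for $W^{63}$ repetitions. By Hoeffding's inequality and a union bound over profiles, this gives $\widehat R_t$ with $R_t\le\widehat R_t\le R_t+1/H$.
\item Apply \textsc{Plan}, on allowed actions, to a shifted and rescaled copy of $\widehat R_t-\Delta/\eps$. Let $\pi_t$ be its greedy policy. By Lemma~\ref{lem:plan}, $\pi_t$ maximizes $\pi[\widehat R_t-\Delta/\eps]$ over allowed policies to within $1$.
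\end{enumerate}
This takes at most $W^{96}$ episodes. Let $\bar R=\frac1m\sum_t\widehat R_t$ and $\tilde R=\min\{\bar R,W^5\}$. Averaging over $t$ and applying Lemma~\ref{lem:potential}, every allowed policy $\pi'$ satisfies
\[
\pi'[\bar R]+\frac1m\sum_t\frac{\pi_t[\Delta]}\eps\lesssim1+\frac{\pi'[\Delta]}\eps .
\]
Given any $\pi$, let $\pi'$ follow $\pi$ until it first proposes a forbidden action, and play actions with $\Delta=0$ from then on. Then $\pi'[\Delta]\le\pi[\Delta]$, and the two policies separate with probability at most $\pi[\Delta]/(W^6\eps)$. Using this $\pi'$, and also a policy with $\pi'[\Delta]=0$, we obtain
\begin{equation}\label{eq:design}
\pi[\tilde R]\lesssim1+\pi[\Delta]/\eps\quad\text{for every }\pi,\qquad\frac1m\sum_t\pi_t[\Delta]\lesssim\eps .
\end{equation}

\subsubsection*{Step 3: Estimation}
Run $J=\lceil n/m\rceil$ fresh blocks. The claims about episodes in Proposition~\ref{prop:backup} follow from \eqref{eq:design}. In each block, draw $t$ uniformly from $[m]$ and compute, for every chosen atom,
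\[
\chi(\alpha)=\prod_{i\in I_\alpha}\chi_{i,t}(\phi_i),\qquad
Y(\alpha)=\sum_{i\in I_\alpha}\sum_{\tau<t}\beta_{i,t,\tau}(\phi_i,\xi_i^\tau)\,f_{\alpha,i}(\xi_i^\tau).
\]
Condition on $t$ and on the profiles in the block, and suppose $\chi(\alpha)=1$. The summands of $Y(\alpha)$ are independent, and $|Y(\alpha)|\le2Mm$. The conditional mean is
\[
\sum_{i\in I_\alpha}\int f_{\alpha,i}(x)\,\phi_i^\top\big(I-\lambda\Lambda_{i,t}(x)^{-1}\big)\,\mu_{i,h}(dx).
\]
We have $\|\lambda\Lambda_{i,t}(x)^{-1}\phi_i\|\le\sqrt\lambda$, and each coordinate of $\mu_{i,h}$ has norm at most $\sqrt d$. The mean is therefore within $2Md^{3/2}\sqrt\lambda\le1/T$ of $\val(\alpha)$.

Let $v(\alpha)$ be the expectation of $\chi(\alpha)$ times the sum of the squared summands. It bounds the variance of $\chi(\alpha)$ times the conditionally centered $Y(\alpha)$. By \eqref{eq:w}, the atoms of $\phi$ satisfy
\begin{equation}\label{eq:v}
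\sum_\alpha\theta_\alpha\frac{v(\alpha)}{\rho_\alpha}\le\frac2m\sum_t\E U_t(\phi)\le\frac{2dMH}{m}\,\bar R(\phi).
\end{equation}

Suppose $\phi$ is known and $\bar R(\phi)\le W^5/2$. Each of its atoms then has $\Pr(\chi(\alpha)=1)\ge1/2$, so with high probability at least $J/4$ blocks have $\chi(\alpha)=1$. Let $\bar Y(\alpha)$ be the average of $Y(\alpha)$ over these blocks. Bernstein's inequality and Lemma~\ref{lem:atoms}(ii) give, simultaneously for all such atoms,
\[
|\bar Y(\alpha)-\val(\alpha)|\lesssim\sqrt{\frac{k_\alpha v(\alpha)}J}+\frac{k_\alpha Mm}J+\frac1T .
\]
Set $B=c(\phi)+\sum_\alpha\theta_\alpha\bar Y(\alpha)$. The last two terms above and the error in Lemma~\ref{lem:atoms}(i) total $\leN W^{25}\eps^2$, which is below $\eps/W^2$. Cauchy--Schwarz and \eqref{eq:v} now give
\[
|B-PV|\lesssim\sqrt{\cost(\phi)\,dMH\,\bar R(\phi)/n}+\eps/W^2 .
\]
The learner can compute this bound, including its logarithmic factor, and uses it as $e$.

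For all other profiles we use the plain backup. If $\phi$ is not known, then $e\leN\psi$. If $\phi$ is known and $\bar R>W^5/2$, then $e\leN\eps W^3\le2\tilde R\eps/W^2$. In all cases,
\begin{equation}\label{eq:e}
e\le\one\{\phi\text{ known}\}\,(\log T)^{\mathcal O(1)}\sqrt{\cost\cdot dMH\,\tilde R/n}+N^{\mathcal O(1)}\big(\psi+(1+\tilde R)\eps/W^2\big).
\end{equation}

For $n=n_0$, the first bound in Lemma~\ref{lem:atoms}(iii) shows that the square root in \eqref{eq:e} is
\[
\leN\sqrt{(\sigma+W^{-5})\tilde R\,W\eps^2}\le\tilde R\eps/W^2+(\sigma+W^{-5})\eps W^3\le(\tilde R+2)\eps/W^2+\sigma^2\eps W^8 .
\]
Since $\eps W^8\le W^{-2}$, \eqref{eq:design} yields \eqref{eq:coarse}. For $n=n_1$, the second bound in Lemma~\ref{lem:atoms}(iii) shows that the square root is
\[
\lesssim\frac\eps{\sqrt\iota}\sqrt{\frac{(\sigma+1/H)\tilde R}{\sqrt H}}\le\frac\eps{\sqrt\iota}\Big(\tilde R+\sigma^2+\frac2H\Big).
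\]
For $\iota$ large enough, \eqref{eq:design} yields \eqref{eq:fine}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
We maintain the invariant that $Q\ge0$ and that its slack for the reward $r$ satisfies
\[
b\ge0,\qquad\pi^\star[b]\le\eps .
\]
It holds initially by Lemma~\ref{lem:plan}. Since $b\ge0$, we have $0\le V\le V^\star$. Applying \eqref{eq:identity}, also from step $h$ onward, gives for all $\pi$ and $h$
\begin{equation}\label{eq:inv}
\pi^\star[r]-\pi[r]\le\eps+\pi[\Delta],\qquad\pi^\star[\Delta]\le\eps,\qquad\E_{\pi^\star}(V_h^\star-V_h)(s_h)\le\eps .
\end{equation}

\emph{The list.} Apply Lemma~\ref{lem:cover} with $\Delta'=\Delta/W$. By \eqref{eq:cover}, $\pi_k[\Delta]\le Wx_k$. The variances of the functions $V^k$ have expected sum $\leN x_k$ along $\pi_k$, because $\Var(V^k)\le H\,PV^k$. Summing \eqref{eq:coarse} over the $H$ calls of the epoch gives
\[
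x_k\leN\pi_k[\psi^k]+W^{-2}(\eps+Wx_k+x_k),\qquad\text{so}\qquad x_k\leN\pi_k[\psi^k]+\eps/W^2 .
\]
Since $\ell_0^{-1/2}/n_0\le\eps/W^2$, the average of the $x_k$ is $\leN\eps/W^2$. Thus \eqref{eq:cover} and \eqref{eq:inv} imply
\begin{equation}\label{eq:list}
\pi^\star[\psi]\le2\eps/W,\qquad\sum_k\pi_k[\Delta]\le n_0\eps .
\end{equation}

\emph{The update.} By backward induction, the slack of $Q'$ satisfies $0\le b'\le2(e+e')$, and $0\le V'\le V^\star$.

Returns lie in $[0,1]$, so the variances of $V^\star$ have expected sum at most $1$ along $\pi^\star$. We also have $\Var(V)\le2\Var(V^\star)+2P(V^\star-V)$. By \eqref{eq:inv}, the variances of $V$ satisfy $\pi^\star[\sigma^2]\le2+2H\eps\le3$. Hence \eqref{eq:fine} and \eqref{eq:list} give $\pi^\star[e]\le\eps/8$.

Next, $(V'-V)^2\le(V^\star-V')+(V^\star-V)$. The variances of $V'-V$ therefore have expected sum at most $H(\pi^\star[b']+\eps)$ along $\pi^\star$. By \eqref{eq:coarse} and \eqref{eq:list}, $\pi^\star[e']\leN\eps/W+\pi^\star[b']/W^2$. Combining the two bounds gives $\pi^\star[b']\le\eps/2$, which restores the invariant.

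\emph{The regret.} A phase makes $\leN1$ calls to \textsc{Backup}. By \eqref{eq:inv} and \eqref{eq:list}, building the list or replaying any prefix of it costs at most $2n_0\eps$. The blocks of a call with budget $n$ cost $\lesssim n\eps$. Only one call has budget $n_1$, so the regret of the phase is
\[
\lesssim n_1\eps+N^{\mathcal O(1)}\big(n_0\eps+W^{96}\big)\lesssim\Gamma^2/\eps+W^{97}.
\]
Summing over the phases, all of which have $\eps\ge\Gamma/\sqrt T$, gives $\lesssim\Gamma\sqrt T+W^{97}$. The first two lines of Algorithm~\ref{alg:main} use at most $W^{84}$ episodes. By \eqref{eq:inv}, the final greedy policy costs at most $T\eps<\Gamma\sqrt T$. Multiplying by $H$ undoes the normalization, and
\[
H\Gamma=H^{7/4}\sqrt{d^2M^{3/2}+dM^2}.\qedhere
\]
\end{proof}

\section{Lower Bound Proofs}
We prove Theorem~\ref{thm:lower} with two families of instances that share one construction. Rewards are not normalized here, and the notation is local to this appendix.

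\subsection{The Common Construction}
Some agents are \emph{workers}, of which $\nu$ are active in each episode. Let
\[
K=\lceil\sqrt{\nu H}\rceil,\qquad\eta=\frac1{16\nu H},\qquad k=\lfloor d/2\rfloor .
\]
Choose unit vectors $u_1,\dots,u_K\in\R^b$ with $|\langle u_j,u_c\rangle|\le1/2$ for $j\ne c$. Normalized random sign vectors show that $b=\mathcal O(\log2K)$ suffices, so we may assume $b+k+2\le d$. Put
\[
\omega_{jc}=\eta+\frac{1-\langle u_j,u_c\rangle}{16K}.
\]
Then
\begin{equation}\label{eq:omega}
\omega_{jj}=\eta,\qquad\sum_c\omega_{jc}\le\frac14,\qquad\frac1K\sum_j\frac1{\omega_{jc}}\le\frac1{K\eta}+32K\le48K .
\end{equation}

Each episode has a uniformly random type $j\in[K]$. The type and a binary flag are stored in base $d$ by $\lfloor M/2\rfloor$ agents, which is possible because $2K\le4\sqrt{MH}$. These agents move deterministically, using one-hot features.

Each family specifies when a worker is \emph{hit}. A state is \emph{alive} if the flag is $1$ and no worker is hit. The reward and the next flag both equal the indicator of being alive. The initial state is alive, the type never changes within an episode, and the workers' dynamics ignore the flag. Unused agents have a single state.

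Instances are indexed by a sign vector $\theta$ and use a parameter $\delta\le\eta/2$. Both families have the following properties.
\begin{enumerate}
\item[(P1)] At step $h$, the action guesses, for each active worker $i$, a set of step-$h$ coordinates of $\theta$ determined by the initial state. If a fraction $x_i$ of these guesses is wrong, worker $i$ is hit with probability $p_0+\delta'x_i\le3\eta/2$. Here $p_0$ and $\delta'\ge\delta$ are constants, and some action makes all guesses correct.
\item[(P2)] Flipping one step-$h$ coordinate of $\theta$ changes only the transition at step $h$. It contributes at most $1/(4T)$ per episode to the Kullback--Leibler divergence.
\end{enumerate}

\begin{lemma}\label{lem:assouad}
Under (P1) and (P2), every algorithm has $\fR(T)\ge0.1\,\nu H\lfloor H/2\rfloor\,\delta T$ for some $\theta$.
\end{lemma}
\begin{proof}
We use Assouad's method. Under any policy, the probability of a hit during an episode is at most $3\nu H\eta/2<0.1$. The optimal value at step $h+1$ is the same at all alive states, where it is at least $0.9(H-h)$, and it is zero elsewhere. Wrong guesses lower the probability of surviving a step by at least $0.9\,\delta\sum_ix_i$. Hence, at an alive state with $h\le H/2$,
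\[
V_h^\star(s)-Q_h^\star(s,a)\ge0.4\,H\delta\sum_ix_i .
\]
The regret is the expected sum of these gaps over all steps and episodes.

Fix an episode, its initial state, a step $h$, and one coordinate guessed at that step. Pair the instances that differ only in this coordinate. By (P2), the laws of the history up to the guess have divergence at most $1/4$. By Pinsker's inequality, their total variation distance is below $0.36$. The two probabilities of being alive and guessing wrongly therefore sum to at least $0.9-0.36>1/2$. For uniformly random $\theta$, this gives $\E[\one\{\text{alive}\}\sum_ix_i]\ge\nu/4$. Summing over episodes and $h\le H/2$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
\emph{The term $dM^{3/4}$.} There are $\nu=\lceil M/2\rceil$ workers, all active. Worker $i$ has states $\{0\}\cup[K]$, starts at $0$, and has actions $a_i\in\{\pm1\}^k$. For $\theta_{i,h,c}\in\{\pm1\}^k$, under type $j$ it moves to $c\in[K]$ with probability
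\[
\omega_{jc}-\delta\,\langle a_i,\theta_{i,h,c}\rangle/k ,
\]
and to $0$ with the remaining probability, which is at least $1/2$. It is hit when its state equals $j$.

This kernel is linear in the unit vector $(1,u_j,a_i/\sqrt k)/\sqrt3$. For $|f|\le1$, the three blocks of $\int f\,d\mu/\sqrt3$ have norms at most $1$, $1/8$ and $2K\delta\le1/16$. So Definition~\ref{def:model} holds.

Property (P1) holds with $a_i$ as the guess for $\theta_{i,h,j}$, with $p_0=\eta-\delta$ and $\delta'=2\delta$. Flipping a coordinate of $\theta_{i,h,c}$ moves mass $2\delta/k$ between $c$ and $0$. Bound the divergence by the $\chi^2$-divergence and average over the type. By \eqref{eq:omega}, the contribution per episode is at most
\[
\frac{4\delta^2}{k^2}\cdot\frac1K\sum_j\Big(\frac2{\omega_{jc}}+2\Big)\le\frac{400K\delta^2}{k^2}.
\]
So (P2) holds for $\delta=k/(40\sqrt{KT})$, and $T\ge(dMH)^2$ ensures $\delta\le\eta/2$. Lemma~\ref{lem:assouad} gives
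\[
\fR(T)=\Omega\big(MH^2d\sqrt{T/K}\big)=\Omega\big(dM^{3/4}H^{7/4}\sqrt T\big).
\]

\emph{The term $\sqrt d\,M$.} This term is the larger one only if $M>d^2$, which we now assume. Let $n=\lfloor M/5\rfloor$. We use $n$ workers, $n$ \emph{registers}, and one agent that stores a uniformly random context $z\in[k]$. Register $l$ has an action $a_l\in\{\pm1\}$, which becomes its next state.

One uniformly random worker is active, so $\nu=1$. It starts at $0$, and the other workers stay in an absorbing state $\bot$. The type, the context and the active worker are independent. The active worker $i$ moves to $(c,l,\zeta)\in[K]\times[n]\times\{\pm1\}$ with probability
\[
\frac{\omega_{jc}+\delta\,\zeta\,\theta_{i,h,z,c,l}}{2n},
\]
and to $0$ otherwise. It is hit when $c=j$ and $\zeta$ differs from the state of register $l$.

The feature is $(1,u_j,\mathbf e_z,0)/\sqrt3$ for an active worker and $(0,0,0,1)$ for an inactive one. For $|f|\le1$ we have $\|\int f\,d\mu\|^2\le3(1+1/64+kK^2\delta^2)+1\le d$. So Definition~\ref{def:model} holds.

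Property (P1) holds with $a_l$ as the guess for $\theta_{i,h,z,j,l}$, with $p_0=(\eta-\delta)/2$ and $\delta'=\delta$. A given coordinate of $\theta$ affects an episode only if its worker and context are drawn, which has probability $1/(nk)$. Flipping it then changes two probabilities by $\delta/n$, and both are at least $\omega_{jc}/(4n)$. By \eqref{eq:omega}, the contribution per episode is at most
\[
\frac1{nk}\cdot\frac1K\sum_j\frac{8\delta^2}{n\,\omega_{jc}}\le\frac{400K\delta^2}{n^2k}.
\]
So (P2) holds for $\delta=n\sqrt k/(40\sqrt{KT})$, which is again at most $\eta/2$. Lemma~\ref{lem:assouad} gives
\[
\fR(T)=\Omega\big(H^2M\sqrt{dT/K}\big)=\Omega\big(\sqrt d\,MH^{7/4}\sqrt T\big).
\]
Taking the larger of the two bounds proves the theorem.
\end{proof}

\section{Auxiliary Results}
\begin{lemma}\label{lem:aux}
\begin{enumerate}
\item[(a)] \citep{rio} For martingale differences $X_\tau$ and $p\ge2$, we have $\|\sum_\tau X_\tau\|_p^2\le(p-1)\sum_\tau\|X_\tau\|_p^2$.
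\item[(b)] (See \citealp{abbasi}.) If $0\prec A\preceq A'$, then $\|v\|^2_{A^{-1}}\le\|v\|^2_{A'^{-1}}\det A'/\det A$. If $A_1=\lambda I_d$ and $A_{\tau+1}=A_\tau+v_\tau v_\tau^\top$ with $\|v_\tau\|\le1$, then
\[
\sum_{\tau\le n}\|v_\tau\|^2_{A_{\tau+1}^{-1}}\le\log\frac{\det A_{n+1}}{\det A_1}\le d\log(1+n/\lambda).
\]
\item[(c)] Let $X_k,X'_k\in[0,1]$ be conditionally i.i.d.\ given the past, with conditional mean $m_k$. Each of the following holds for all partial sums with probability at least $1-e^{-x}$:
\[
\textstyle\sum_kX'_k\ge\frac13\sum_kX_k-x,\qquad\sum_kX_k\ge\frac12\sum_km_k-x .
\]
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of (c)]
By convexity, the conditional means of $e^{X_k/3}$ and $e^{-X_k}$ are at most $e^{m_k/2}$ and $e^{-m_k/2}$. Hence $\exp\sum_k(X_k/3-X'_k)$ and $\exp\sum_k(m_k/2-X_k)$ are supermartingales. Apply Ville's inequality.
\end{proof}

\end{document}
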